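# Optimal Rates for Zero-Delay Lossy Coding on Finite Alphabets Against Exponentially Many Quantizer Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how the distortion redundancy of sequential lossy coding of individual sequences depends on the size $N$ of the reference class. For sequences of length $T$, the bounds of Weissman and Merhav and of György and Neu become trivial once $\ln N\ge\sqrt T$. We show that this barrier disappears on a finite source alphabet $\mathcal X$. For any distortion measure with values in $[0,1]$ and any class of $N$ codes with memoryless, possibly time-varying, decoders, there is a randomized zero-delay code with normalized redundancy $O(\sqrt{|\mathcal X|\ln N/T})$. For a fixed channel alphabet of size $M$ and a fixed source alphabet of size at least $2M$, the minimax redundancy is therefore $\Theta(\min\{1,\sqrt{\ln N/T}\})$ for all $N$ and $T$. This is the rate of prediction with expert advice, although the decoder never observes the source. The upper bound extends, up to a logarithmic factor, to sliding-block codes with fixed window lengths. Large alphabets obey a different law. For fixed $M$, $N=e^{\kappa T}$ with $0<\kappa\le1$, and $|\mathcal X|$ at least a constant multiple of $\kappa^{-3}$, the minimax redundancy as $T\to\infty$ is $\Theta(\min\{1,(\kappa\ln|\mathcal X|)^{1/3}\})$. In this regime coding is polynomially harder than prediction. The achievability proofs use the minimax theorem and do not give efficient algorithms.**

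***Index Terms*—Distortion redundancy, individual sequences, lossy source coding, maximal correlation, sequential coding, universal coding.**

## I. Introduction

A sequential lossy source code turns a source sequence into symbols from an alphabet of size $M$, one per time step, and reproduces the source from them with limited delay. In the individual sequence setting, the code is compared on every input of length $T$ with the best of $N$ reference codes. The worst-case difference in average distortion is the distortion redundancy. If the decoder could observe the past source letters, choosing among $N$ sequences of quantizers would be a problem of prediction with expert advice, with redundancy $O(\sqrt{\ln N/T})$ [1]. The decoder has no such access, and every symbol used to inform it is taken away from encoding the source. The basic question is how much this costs.

Linder and Lugosi [2] introduced the problem, and their scheme transmits information about the source along with the quantized data. Weissman and Merhav [3] instead transmitted the index of the reference code in use, and obtained redundancy $O(T^{-1/3}\ln^{2/3}N)$. Their method was later adapted to efficient quantization [4], noisy channels [5], and side information [6]. György and Neu [7] reduced the number of transmitted indices with the shrinking dartboard algorithm [8]. For decoders of fixed memory their bound is
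$$O\left(\sqrt{\frac{\ln N\,\ln(TN)}{T}}\right).\tag{1}$$
They also pointed out that $O(\sqrt{\ln N/T})$ would be attainable if the indices were free.

For fixed $N$, (1) is within a logarithmic factor of this benchmark. For large classes the gap is polynomial: both (1) and the bound of [3] are trivial when $\ln N\ge\sqrt T$, whereas prediction remains possible whenever $\ln N=o(T)$. Such classes have a natural meaning. Consider a forward-adaptive coder that sees the whole source in advance and sends a free header of $\kappa T$ nats, which determines its quantizer at every time step by an arbitrary rule. Matching this coder without lookahead and without the header means competing with $N=e^{\kappa T}$ codes.

Transmitting fewer indices is not a promising remedy. Asi *et al.* [9] recently showed that polylogarithmically many distinct experts suffice for near-optimal regret. Their bounds hide powers of $\ln N$, and they also show that $\Omega(\ln N)$ distinct experts can be necessary. Naming that many experts takes order $\ln^2N$ nats. Alternatively, one can transmit randomly sampled source letters and use label-efficient prediction [10]. With $\kappa=\ln N/T$, this gives redundancy of order $(\kappa\ln|\mathcal X|)^{1/3}$. We know of no better earlier bound for arbitrary classes with $\ln N\ge\sqrt T$.

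In this paper we determine the minimax redundancy for fixed alphabets and, in the limit of long sequences, for large ones. Except where stated, the reference decoders are memoryless but may vary arbitrarily with time.

- On a finite alphabet, the redundancy is $O(\sqrt{|\mathcal X|\kappa})$ for all $N$ and $T$ (Theorem 1). For fixed $M$ and fixed $|\mathcal X|\ge2M$, this is optimal up to a constant whenever $\kappa\le1$. At $\ln N=\sqrt T$, for example, (1) is trivial, sampling gives $T^{-1/6}$, and the optimal rate is $T^{-1/4}$.
- For fixed $M$, fixed $\kappa\le1$, $T\to\infty$, and alphabets of size at least a constant multiple of $\kappa^{-3}$, the sampling bound is optimal (Theorem 2). Thus the prediction benchmark cannot be reached uniformly over alphabets.
- For sliding-block reference codes on a finite alphabet, with fixed delay and window lengths, the rate $\sqrt\kappa$ is attainable up to a logarithmic factor (Theorem 3).

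Our scheme does not try to identify the best reference code. We pass to a known source distribution and let the encoder send only those messages that carry enough information about the best code to justify their length. Afterwards, the best code is nearly uncorrelated with the encoder's knowledge of the past. On a finite alphabet, this lets us compare it with two codes drawn at random by the decoder. Either the best code has little advantage over them, or the encoder can gain as much by cheaply selecting between them.

Several ingredients come from earlier work. The passage to a known distribution, followed by an information-theoretic regret analysis, is in the spirit of [11], [12]. Common randomness is removed as in [13], and the random in-band marker comes from [7]. Removing correlation by conditioning is related to [14], and the link between information inequalities and maximal correlation is standard [15]. The idea that gains from predictable losses can pay for control is also central in [9]. Our converse uses the sampling and hashing arguments of [16], [17]. Label constraints and trees of random merges appear in lower bounds for online covering problems [18], [19].

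Section II collects the information-theoretic tools, and Section III defines the coding problem. The coding scheme is presented and analyzed in Section IV. Section V contains the lower bounds, and Section VI treats codes with memory.

## II. Decorrelating Messages

Information is measured in nats. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $C$ for absolute constants. The variables in this section take finitely many values. We say that $\Xi$ is *generated from* $W$ if it is the output of a channel with input $W$ and independent noise.

We use two published results. The first is one-shot channel simulation [20], [21]. With common randomness, a party that knows $W$ can convey a variable $\Xi$ with any prescribed conditional law $P_{\Xi|W}$ by a prefix-free binary description. The expected length is at most $I_2+\log_2(I_2+1)+5$, where $I_2=I(W;\Xi)/\ln2$, and hence at most
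$$5\,(I(W;\Xi)+1).\tag{2}$$
The second is the Donsker–Varadhan inequality. If $F^\circ$ has the law of $F$ and is independent of $\Omega$, then for every function $h$,
$$\mathbb E\,h(F,\Omega)\le I(F;\Omega)+\ln\mathbb E\,e^{h(F^\circ,\Omega)}.\tag{3}$$

Call the pair $(W,F)$ *$\lambda$-stable* if $\lambda I(F;\Xi')\le I(W;\Xi')$ for every $\Xi'$ generated from $W$. The first lemma shows that stability can be bought at a price proportional to what is learned about $F$.

*Lemma 1:* For every pair $(W,F)$ and $\lambda\ge1$, there is a $\Xi$ generated from $W$ such that $I(W;\Xi)\le\lambda I(F;\Xi)$, and $(W,F)$ is $\lambda$-stable conditionally on each value of $\Xi$.

The second lemma shows that a function of low rank can hardly distinguish a stable pair from an independent one.

*Lemma 2:* Let $(W,F)$ be $\lambda$-stable, let $\Omega$ be generated from $W$, and let $F^\circ$ be as in (3). If the matrix $h(i,\omega)$ has rank at most $r$, then
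$$|\mathbb E\,h(F,\Omega)-\mathbb E\,h(F^\circ,\Omega)|\le\sqrt{r/\lambda}\;\|h(F^\circ,\Omega)\|.$$

Both proofs are in the appendix.

## III. Sequential Source Codes and Their Minimax Redundancy

Fix $M\ge2$, a finite source alphabet $\mathcal X$ with at least two letters, a reproduction alphabet $\widehat{\mathcal X}$, and a distortion measure $d:\mathcal X\times\widehat{\mathcal X}\to[0,1]$. In a code of delay $\delta$, the encoder computes $y_t\in[M]=\{1,\dots,M\}$ from $x^{t+\delta}$, and the decoder outputs $\hat x_t=g_t(y^t)$. The code is *randomized* if the encoder also uses private randomness. A decoder has memory $s$ if $g_t$ depends only on $y_{t-s}^t$, and it is *memoryless* if $s=0$.

Let $\mathcal F$ be a class of $N\ge2$ deterministic codes, known to both parties. Let $D^*_{\mathcal F}$ be the smallest cumulative distortion of a member of $\mathcal F$ on the given input. The normalized redundancy of a randomized code is
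$$\widehat R_T=\max_{x^{T+\delta}}\frac1T\left(\mathbb E\sum_{t=1}^Td(x_t,\hat x_t)-D^*_{\mathcal F}\right).$$

If reference code $i$ has a memoryless decoder, its distortion at time $t$ is at least
$$\ell_{t,i}(x_t)=\min_{y\in[M]}d\big(x_t,g_t^i(y)\big),$$
whatever its encoder. Nearest neighbor encoding attains this value with zero delay. We therefore identify such a code with a sequence of $M$-level quantizers.

Let $R^*(T,N,A)$ be the supremum of the smallest redundancy attainable by randomized zero-delay codes. The supremum is over source alphabets of size at most $A$, reproduction alphabets, distortion measures, and classes of at most $N$ zero-delay codes with memoryless decoders.

The next lemma allows us to assume a known source distribution and common randomness. Let
$$m_0=\big\lceil T^2\big(1+(T+\delta)\ln|\mathcal X|\big)\big\rceil,\qquad k_0=\lceil\log_2m_0\rceil.$$
Call a code *admissible* if it uses only the finitely many reproduction letters that $\mathcal F$ can produce up to time $T$, and its decoder ignores the first $k_0$ channel symbols, outputting a fixed letter during those steps.

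*Lemma 3:* Suppose that for every distribution of the source sequence there is an admissible delay-$\delta$ code with common randomness whose expected cumulative distortion is at most $\mathbb E D^*_{\mathcal F}+\Delta$. Then there is a randomized delay-$\delta$ code, without common randomness, with $T\widehat R_T\le\Delta+1$.

The proof is in the appendix.

## IV. The Coding Scheme

Assume that the reference decoders are memoryless, and write $A=|\mathcal X|$ and $K=\ln N$. We may assume $AK<T$, since otherwise the bound to be proved is trivial. In view of Lemma 3, let $X^T$ have an arbitrary known distribution. Let $F$ be the first index minimizing $\sum_t\ell_{t,i}(X_t)$, so that $H(F)\le K$.

Let $b=2^n$ be the largest power of two not exceeding $\sqrt{T/(AK)}$. Set $\lambda=C_1Ab$, where $C_1\ge200$ is an absolute constant chosen below. Time is divided into blocks $B_1,B_2,\dots$ of length $b$, and $W_j=X^{(j-1)b}$ is the past of block $j$.

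*Messages between blocks.* At the start of block $j$, the encoder generates the variable $\Xi_j$ given by Lemma 1 for the law of $(W_j,F)$ conditional on $\Xi^{j-1}$. It appends the description of $\Xi_j$ to a queue. Whenever the queue is nonempty, its next bit is sent as a channel symbol and the decoder outputs a fixed letter. We call such a step *busy* and any other step *free*.

The busy steps form an initial segment of each block. The decoder can recognize them because the descriptions are prefix-free, and at every free step of block $j$ it knows $\Xi^j$. By (2), Lemma 1, and the chain rule, the expected total length of the descriptions is at most
$$5\sum_j\big(\lambda I(F;\Xi_j\mid\Xi^{j-1})+1\big)\le5(\lambda K+T/b).\tag{4}$$

*Strategies within a block.* Fix a block $B=B_j$, write $W=W_j$, and condition on the value of $\Xi^j$. Then $(W,F)$ is $\lambda$-stable. Let $q$ be the law of $F$, and define
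$$\bar\ell_t=\sum_iq(i)\ell_{t,i},\qquad\phi_t(i,x)=\bar\ell_t(x)-\ell_{t,i}(x).$$
Thus $\phi_t(i,x)\in[-1,1]$ is the advantage of code $i$ over a random code. Using common randomness, the parties draw $F^\circ$ and $F^\bullet$ independently from $q$.

For $0\le k\le n$, divide $B$ into consecutive *level-$k$ intervals* of length $2^k$. For $t$ in such an interval $J$, define the forecasts
$$Z_t^k(i)=\sum_x\mathbb P\big(X_t=x\mid X^{\min J-1}\big)\,\phi_t(i,x),\qquad Z_J^k(i)=\sum_{t\in J}Z_t^k(i).$$
The encoder can compute them before $J$ starts. Put
$$U_k=\sum_{t\in B}\|Z_t^k(F^\circ)\|^2,\qquad V_k=\sum_J\|Z_J^k(F^\circ)\|^2.$$
For a given level, write $\Delta_t=Z_t^k(F^\circ)-Z_t^k(F^\bullet)\in[-1,1]$ and $\Delta_J=\sum_{t\in J}\Delta_t$. Given the source, $Z_t^k(F^\circ)$ has mean zero. Hence $\sum_t\mathbb E\Delta_t^2=2U_k$ and $\sum_J\mathbb E\Delta_J^2=2V_k$.

We say that a strategy has *score* $S$ if its expected distortion in the block is at most
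$$\mathbb E\sum_{t\in B}\bar\ell_t(X_t)-S+\mathbb E[\text{number of busy steps in }B].\tag{5}$$
We use three kinds of strategy. In each, a step that is busy or carries control information is charged the maximal distortion 1.

*1) Baseline.* Use code $F^\circ$ throughout. The score is 0.

*2) Mixing at level $k$.* At the start of each interval $J$, generate conditionally independent signs $\sigma_t$, $t\in J$, with means $\Delta_t/20$. Send their description in the first free steps of $J$, abandoning it if the interval ends first. In the remaining steps, use the quantizer of $F^\circ$ when $\sigma_t=1$ and that of $F^\bullet$ otherwise.

The expected advantage of these choices over the block is $\frac12\sum_t\mathbb E[\sigma_t\Delta_t]=U_k/20$. A sign with mean $\theta$ has divergence at most $\theta^2$ from a uniform sign. By (2), applied conditionally on $(F^\circ,F^\bullet)$, the expected total description length is at most $5(2U_k/400+b2^{-k})$. This strategy therefore has score
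$$S_k^{\rm mix}=U_k/40-5b2^{-k}.\tag{6}$$

*3) Swapping at level $k$.* For each interval $J$, draw a fresh common marker uniformly from $[M]^{a_k}$, where $a_k=2k+1$. The decoder starts $J$ with code $F^\circ$. It changes to $F^\bullet$ for the rest of $J$ if the first $a_k$ free symbols equal the marker. If $-\Delta_J>a_k$, the encoder sends the marker, or as much of it as fits, and then uses $F^\bullet$. Otherwise it uses $F^\circ$.

In the latter case the encoder's first $a_k$ free symbols are independent of the marker. A false alarm then has probability at most $2^{-a_k}$ and costs at most $2^k$. This strategy has score
$$S_k^{\rm swap}=\sum_J\mathbb E(-\Delta_J-a_k)_+-b4^{-k}.\tag{7}$$

The scores depend only on the source distribution and on $\Xi^j$, so both parties can compute them. Algorithm 1 summarizes the scheme.

> **Algorithm 1** A Code for a Known Source Distribution
>
> 1. Place $k_0$ dummy symbols in the queue.
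> 2. For each complete block $j$:
>    - Generate $\Xi_j$ and append its description to the queue.
>    - Draw $F^\circ,F^\bullet$ from the law of $F$ given $\Xi^j$.
>    - Select a strategy with the largest of the scores $0$, (6), and (7), over $0\le k\le n$.
>    - Serve the queue in the busy steps, and follow the selected strategy in the free steps.
> 3. Output a fixed letter in the final incomplete block.

*Theorem 1:* Let $\mathcal X$ be finite, and let $\mathcal F$ be any class of $N\ge2$ codes with memoryless, possibly time-varying, decoders. For every $T\ge1$ there is a randomized zero-delay code such that
$$\widehat R_T\le C\sqrt{\frac{|\mathcal X|\ln N}{T}},$$
where $C$ is an absolute constant.

Together with a standard lower bound, proved in Section V, this determines the minimax rate.

*Corollary 1:* There is an absolute constant $c>0$ such that, for all $T\ge1$, $N\ge2$, and $A\ge2M$,
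$$\frac cM\min\left\{1,\sqrt{\frac{\ln N}{T}}\right\}\le R^*(T,N,A)\le C\min\left\{1,\sqrt{\frac{A\ln N}{T}}\right\}.$$
In particular, for fixed $M$ and $A\ge2M$, the minimax redundancy vanishes as $T\to\infty$ if and only if $\ln N=o(T)$.

The main step is the following inequality for one block.

*Lemma 4:* Let $S\ge0$ be the largest score in the block. If $C_1$ is a sufficiently large absolute constant, then, conditionally on $\Xi^j$,
$$\mathbb E\sum_{t\in B}\phi_t(F,X_t)\le S+1+\lambda I(F;X_B\mid W).$$

*Proof:* We first turn the scores into second moment bounds. From (6),
$$U_k\le200(S+b2^{-k}).\tag{8}$$
The variable $\Delta_J$ has a symmetric law and satisfies $|\Delta_J|\le2^k$. Distinguishing whether $|\Delta_J|\le2a_k$ gives
$$\Delta_J^2\le4a_k^2+2^{k+1}(|\Delta_J|-a_k)_+.$$
With (7), this yields
$$V_k\le2^{k+1}S+2(a_k^2+1)b2^{-k}.\tag{9}$$

Let $F'$ be drawn from $P_{F|W}$, conditionally independently of $X_B$ given $W$. Then $(W,F')$ is $\lambda$-stable, and Lemma 2 applies to $F'$ and $\Omega=(W,X_B)$. As a matrix indexed by $(i,\Omega)$, the forecast $Z_t^k(i)$ has rank at most $A$. A product of two forecasts has rank at most $A^2$. This is where the finite alphabet enters.

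Write
$$\sum_{t\in B}\phi_t(i,X_t)=Z_B^n(i)+H(i).$$
Since $Z_B^n(i)$ depends on the source only through $W$, Lemma 2 and (8) give
$$\mathbb EZ_B^n(F)=\mathbb EZ_B^n(F')\le\sqrt{\frac A\lambda}\sum_t\|Z_t^n(F^\circ)\|\le\sqrt{\frac{AbU_n}{\lambda}}\le\sqrt{\frac{200(S+1)}{C_1}}.\tag{10}$$

For the remainder, $\mathbb E[H(F')\mid W]=0$ and $|H|\le2b\le\lambda$. Apply (3) to $H/\lambda$ conditionally on $W$, and use $e^u\le1+u+u^2$ for $u\le1$. We obtain
$$\mathbb EH(F)\le\lambda I(F;X_B\mid W)+\|H(F')\|^2/\lambda.\tag{11}$$

To bound the last term, decompose $H=H_{-1}+\sum_{k=0}^{n-1}H_k$, where
$$H_{-1}(i)=\sum_t\big(\phi_t(i,X_t)-Z_t^0(i)\big),\qquad H_k(i)=\sum_t\big(Z_t^k(i)-Z_t^{k+1}(i)\big).$$
Given $(W,F')$, the terms of $H_{-1}(F')$ are martingale differences of variance at most 1. Thus $\|H_{-1}(F')\|^2\le b$.

Next consider a level-$(k+1)$ interval with left half $J'$ and right half $J$. The two forecasts agree on $J'$, so the contribution of this interval to $H_k(i)$ is
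$$Z_J^k(i)-\mathbb E\big[Z_J^k(i)\mid X^{\min J'-1}\big].\tag{12}$$
These contributions are also martingale differences. Therefore
$$\|H_k(F')\|^2\le V_k':=\sum_J\|Z_J^k(F')\|^2.$$

We compare $V_k'$ with $V_k$ by expanding the squares and applying Lemma 2 to each product. Since the forecasts are bounded by 1,
$$\begin{aligned}V_k'-V_k&\le\frac A{\sqrt\lambda}\sum_J\sum_{t,u\in J}\|Z_t^k(F^\circ)Z_u^k(F^\circ)\|\\&\le A2^k\sqrt{bU_k/\lambda}\\&\le2^k\sqrt{A(S+b2^{-k})},\end{aligned}$$
where the last step uses (8) and $C_1\ge200$. Together with (9), this gives
$$V_k'\le C\sqrt A\,(S+1)\left(2^k+\sqrt{2^kb}+(k+1)^2b2^{-k}\right).$$
The square roots of each of the three terms in parentheses sum over $k<n$ to $O(\sqrt b)$. By Minkowski's inequality,
$$\|H(F')\|^2\le C\sqrt A\,b\,(S+1),$$
with $C$ independent of $C_1$. Combining this with (10) and (11),
$$\mathbb E\sum_{t\in B}\phi_t(F,X_t)\le\left(\sqrt{\frac{200}{C_1}}+\frac C{C_1}\right)(S+1)+\lambda I(F;X_B\mid W).$$
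The coefficient of $S+1$ is at most 1 when $C_1$ is large enough. ∎

*Proof of Theorem 1:* By (5) and Lemma 4, the expected distortion of Algorithm 1 in block $j$ exceeds $\mathbb E\sum_{t\in B_j}\ell_{t,F}(X_t)$ by at most
$$1+\lambda I(F;X_{B_j}\mid W_j,\Xi^j)+\mathbb E[\text{number of busy steps in }B_j].$$
The messages $\Xi^j$ are generated from $W_j$, so they can be removed from the conditioning. By the chain rule, the information terms then sum to at most $H(F)\le K$.

We add (4), the dummy symbols, and the incomplete block. The expected cumulative redundancy is at most
$$6(\lambda K+T/b)+k_0+b=O(\sqrt{ATK}),$$
since $k_0=O(\ln T+\ln\ln(3A))$ and $K\ge\ln2$. The code is admissible, so Lemma 3 completes the proof. ∎

## V. Lower Bounds and Large Alphabets

A decoder that observes the past source attains redundancy $O(\sqrt\kappa)$ on every alphabet. The next theorem shows that an ordinary decoder cannot.

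*Theorem 2:* Fix $0<\kappa\le1$ and $A\ge3$. Let $\underline R$ and $\overline R$ be the lower and upper limits of $R^*(T,e^{\kappa T},A)$ as $T\to\infty$. There is an absolute constant $C$ for which the following hold.

(a) $\overline R\le C\min\{1,(\kappa\ln A)^{1/3}\}$.

(b) If $A\ge CM^2\kappa^{-3}$, then $\underline R\ge\frac1{160M}\min\{1,(\kappa\ln A)^{1/3}\}$.

(c) If $A\ge24M\kappa^{-2/3}$, then $\underline R\ge\frac1{160M}\kappa^{1/3}$.

Part (a) is a direct application of label-efficient prediction. The new content is in (b) and (c). Part (c) also shows that, for fixed $M$, the factor $\sqrt{|\mathcal X|}$ in Theorem 1 cannot be replaced by $o(|\mathcal X|^{1/4})$.

*Remark (Sequence length):* Parts (b) and (c) are limit statements. The construction needs very long sequences, of length at least exponential in a power of $1/\kappa$.

We first construct sources for which informing the decoder is costly. Let $\mathcal Z\subset\{\pm1\}^w$ have a convex hull containing $[-\beta,\beta]^w$. A source letter is a pair $(u,z)\in[M]\times\mathcal Z$. A reproduction letter is a pair $(\hat u,a)$ with $\hat u\in[M]$ and *action* $a\in\{\pm e_1,\dots,\pm e_w\}$, where the $e_r$ are the standard unit vectors. Set
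$$d\big((u,z),(\hat u,a)\big)=\frac12\mathbb I\{u\ne\hat u\}+\frac{1-\langle a,z\rangle}{8M}.$$
Each reference code is specified by an action sequence $a_1,\dots,a_T$. It sends $y_t=u_t$ and outputs $(y_t,a_t)$.

Let $\Theta$ be a finite-valued random variable that determines vectors $v_1,\dots,v_T\in[-1,1]^w$. Given $\Theta$, draw the $z_t$ independently with means $\beta v_t$. Draw the $u_t$ uniformly and independently of everything else. Since we average over this source, it suffices to prove lower bounds for deterministic codes.

*Lemma 5:* For a deterministic zero-delay code, let $\mathcal E=\sum_t\mathbb P(\hat u_t\ne u_t)$. Then $I(\Theta;y^T)\le2M\mathcal E$. Moreover, there are vectors $\alpha_t$, depending only on $y^{t-1}$ and satisfying $\|\alpha_t\|_1\le1$, such that the expected cumulative distortion is at least
$$\frac{\mathcal E}4+\frac1{8M}\left(T-\beta\sum_t\mathbb E\langle\alpha_t,v_t\rangle\right).$$

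The proofs of Lemmas 5–7 are in the appendix.

*Proof of Corollary 1:* The upper bound is Theorem 1, together with $\widehat R_T\le1$. For the lower bound take $w=1$, $\mathcal Z=\{\pm1\}$, and $v_t=0$. By Lemma 5, every code has expected distortion at least $T/(8M)$.

Divide time into $k=\min\{T,\lfloor\log_2N\rfloor\}$ segments, each of length at least $\lfloor T/k\rfloor$. Take the $2^k$ action sequences that are constant on each segment. By Khintchine's inequality, the best of them has expected distortion at most $(T-\sqrt{kT}/2)/(8M)$. ∎

For Theorem 2, we arrange that a reference code needs to know only one row of a random array, while a causal encoder cannot tell which parts of the array will form a row.

An *array of width $n$* consists of $w$ binary strings of length $n$, its rows, indexed by $\mathbb Z_w$. Put $m=32w$. To *merge* $m$ arrays of width $n$, set $p=mn/4$ and draw a *seed* $\Sigma$ consisting of

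- independent uniform shifts $\pi_1,\dots,\pi_m\in\mathbb Z_w$;
- independent uniformly random maps $h_r:\{0,1\}^{mn}\to\{\pm1\}^p$, for $r\in\mathbb Z_w$.

Row $r$ of the merged array is the concatenation, over $i$, of row $r+\pi_i$ of array $i$. The *outputs* of the merge are vectors $o_1,\dots,o_p\in\{\pm1\}^w$, where $o_j(r)$ is the $j$th coordinate of $h_r$ applied to row $r$.

*Lemma 6:* Let $Q$ consist of $m$ independent uniform arrays of width $n\ge32$. Let $Y^-,Y^+$ be finite-valued, with $\Sigma$ independent of $(Q,Y^-)$. If $\bar\alpha_1,\dots,\bar\alpha_p$ are functions of $(Y^-,Y^+,\Sigma)$ with $\|\bar\alpha_j\|_1\le1$, then
$$\mathbb E\sum_{j=1}^p\langle\bar\alpha_j,o_j\rangle\le\frac p2+\frac2wI(Q;Y^-)+8I(Q;Y^+\mid Y^-,\Sigma).$$

Thus information obtained before the seed is drawn is discounted by a factor of order $w$. The last lemma supplies a small source alphabet.

*Lemma 7:* For $0<\beta\le1/10$ and $w\ge1$, there is a set $\mathcal Z\subset\{\pm1\}^w$ whose convex hull contains $[-\beta,\beta]^w$ and whose size is at most $33w^2\beta^{-2}e^{4\beta^2w}$.

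*Proof of Theorem 2:* For (a), use common randomness to sample each time step with probability $\epsilon$. Each sampled letter is appended to the queue, using $\lceil\log_2A\rceil$ bits. At a free step both parties know all earlier samples, and they use the quantizer chosen by the label-efficient exponentially weighted forecaster. Its expected regret is at most $\sqrt{2T\ln N/\epsilon}$ [10]. By Lemma 3,
$$\overline R\le\epsilon\lceil\log_2A\rceil+\sqrt{2\kappa/\epsilon}.$$
The choice $\epsilon=(\kappa/\ln^2A)^{1/3}$ proves (a).

For the lower bounds we establish the following claim:
$$\text{if }0<\beta\le\tfrac1{10},\quad w\ge\frac{60\beta}\kappa,\quad\text{and }M|\mathcal Z|\le A,\quad\text{then }\underline R\ge\frac\beta{16M}.\tag{13}$$

*The source.* Set $\tau=\lfloor1/(10\beta)\rfloor\ge1/(20\beta)$. Let $L$ be the largest multiple of $32m^w$ such that $T_0=wL\tau/4\le T$. Then $T_0=T-O(1)$ as $T\to\infty$.

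Start with a collection $Q^0$ of $L/32$ independent uniform arrays of width 32. In stage $l=1,\dots,w$, divide the current arrays into consecutive groups of $m$. Merge all groups using the same fresh seed $\Sigma_l$. Each stage has $L/4$ outputs. Each output in turn serves as $v_t$ for $\tau$ consecutive time steps, and $v_t=0$ for $t>T_0$. Let $\Theta=(Q^0,\Sigma^w)$.

*The reference class.* Include one code for each value of the seeds and each possible content of row 0 of all the final arrays. The latter consists of $L$ bits. These data determine the index $r$ and the content of one row of every array formed at every stage. For an output $o_j$ of that array, the code takes action $o_j(r)e_r$. After time $T_0$ it takes action $e_1$.

The code corresponding to $\Theta$ has $\langle a_t,v_t\rangle=1$ for all $t\le T_0$. Therefore
$$\mathbb ED^*_{\mathcal F}\le\frac{T-\beta T_0}{8M}.\tag{14}$$
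The number of seed values depends only on $w$, and $L\le80\beta T/w$. The class thus has log-cardinality at most $56\beta T/w+O(1)$, which is at most $\kappa T$ for large $T$.

*An arbitrary code.* Write $y^{(l)}$ for the channel symbols of stage $l$ and $y^{(<l)}$ for the earlier ones. Given $\Sigma^{l-1}$, the groups $Q_1,Q_2,\dots$ merged in stage $l$ are independent and uniform, and together they are equivalent to $Q^0$. Since the code has zero delay, $\Sigma_l$ is independent of $(Q^0,\Sigma^{l-1},y^{(<l)})$.

Apply Lemma 6 to group $i$, conditionally on $\Sigma^{l-1}$, with
$$Y^-=(y^{(<l)},Q_1,\dots,Q_{i-1}),\qquad Y^+=y^{(l)}.$$
Take $\bar\alpha_j$ to be the average of the vectors $\alpha_t$ of Lemma 5 over the $\tau$ steps of output $j$. By the chain rule, the two information terms sum over the groups to
$$I(Q^0;y^{(<l)}\mid\Sigma^{l-1})\qquad\text{and}\qquad I(Q^0;y^{(l)}\mid y^{(<l)},\Sigma^l).$$
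The first is at most $I(\Theta;y^T)$. In the second, we may also condition on the later seeds, since they are independent of all the other variables involved. Its sum over $l$ is then at most $I(\Theta;y^T)$. As there are $w$ stages,
$$\sum_t\mathbb E\langle\alpha_t,v_t\rangle\le\frac{T_0}2+10\tau I(\Theta;y^T)\le\frac{T_0}2+20M\tau\mathcal E.$$
By Lemma 5 and (14), the expected cumulative redundancy is at least
$$\frac{\beta T_0}{16M}+\mathcal E\left(\frac14-\frac52\beta\tau\right)\ge\frac{\beta T_0}{16M}.$$
This proves (13).

For (b), take $\beta=\frac1{10}\min\{1,(\kappa\ln A)^{1/3}\}$ and $w=\lceil60\beta/\kappa\rceil$. Then $4\beta^2w\le\frac14\ln A+1$ and $w/\beta\le70/\kappa$. Lemma 7 gives a set with $M|\mathcal Z|=O(M\kappa^{-2}A^{1/4})$. This is at most $A$ under the hypothesis of (b), when $C$ is large enough.

For (c), take $\beta=\kappa^{1/3}/10$, and let $w$ be the smallest power of two that is at least $6\kappa^{-2/3}$. Let $\mathcal Z$ consist of the rows of a Hadamard matrix of order $w$ and their negatives. In the basis of these rows, a vector in $[-\beta,\beta]^w$ has coefficients of $\ell_2$ norm at most $\beta$. Their $\ell_1$ norm is at most $\beta\sqrt w\le1$, so the vector lies in the convex hull. Finally, $M|\mathcal Z|=2Mw\le A$. ∎

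## VI. Extension to Codes with Memory

We now allow sliding-block reference codes, which may vary with time. Their encoders have the form $y_t=f_t(x_{t-r}^{t+\delta})$, and their decoders have memory $s$. Windows are truncated at time 1.

Mixing two such codes letter by letter would destroy the decoder's memory. We therefore use one code for a whole interval, at the price of a logarithmic factor.

*Theorem 3:* Let $\mathcal X$ be finite, let $\mathcal F$ be any class of $N\ge2$ such codes, and put $\tilde A=|\mathcal X|^{r+s+\delta+1}$. For every $T\ge1$ there is a randomized delay-$\delta$ code such that
$$\widehat R_T\le C\sqrt{\frac{(s+1)\tilde A\ln N}{T}}\;\ln\left(2+\frac{\tilde AT}{\ln N}\right).$$

*Proof:* The distortion of code $i$ at time $t$ is a function $\ell_{t,i}$ of the window $x_{t-r-s}^{t+\delta}$, which takes at most $\tilde A$ values. In this proof $X_t$ denotes that window. We retain the notation, the queue, and the messages $\Xi_j$ of Section IV.

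Let $b=2^n$ be the largest power of two not exceeding $\sqrt{(s+1)T/(\tilde AK)}$. If there is none, the bound is trivial. Set $\lambda=C_1\tilde Ab\ln(2\tilde Ab)$. Fix a block and condition on $\Xi^j$.

For a level-$k$ interval $J$, round all the forecast probabilities $\mathbb P(X_t=x\mid X^{\min J-1})$, $t\in J$, down to multiples of $1/(\tilde Ab)$. Let $\mu_J$ be the resulting table, and let $\tilde Z_J(i)$ be the corresponding version of $Z_J^k(i)$. Then $|\tilde Z_J-Z_J^k|\le1$ and $|\tilde Z_J|\le2^k$. The table has entropy at most $\tilde Ab\ln(1+\tilde Ab)\le\lambda$, so stability gives
$$I(F';\mu_J)\le1.\tag{15}$$

Define $\Lambda_J=5\ln\sum_iq(i)e^{\tilde Z_J(i)/5}$. The level-$k$ strategy describes, in the first free steps of each interval, an index $\tilde F$ with conditional law
$$q(i)\exp\big((\tilde Z_J(i)-\Lambda_J)/5\big).$$
It then uses code $\tilde F$ for the rest of the interval. The mutual information is at most the expected divergence of this law from $q$. By (2), the expected description length is therefore at most $\mathbb E\tilde Z_J(\tilde F)-\mathbb E\Lambda_J+5$.

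Filling the decoder's memory costs at most $s$, and rounding costs at most 1. The strategy thus has score $\sum_J(\mathbb E\Lambda_J-s-6)$. We use the level with the largest score $S$.

Put $\zeta_J(i)=Z_J^k(i)-\Lambda_J$, so that $|\zeta_J|\le2^{k+1}$. Applying (3) to $(\tilde Z_J-\Lambda_J)_+/5$ and using (15) gives
$$\mathbb E\,\zeta_J(F')_+\le5(1+\ln2)+1\le11.$$
Let $\Gamma=\mathbb E\sum_{t\in B}\phi_t(F',X_t)$, which equals $\sum_J\mathbb EZ_J^k(F')$ at every level. Since $|\zeta|=2\zeta_+-\zeta$,
$$\sum_J\mathbb E|\zeta_J(F')|\le S-\Gamma+(s+28)b2^{-k}.$$
The case $k=n$ shows that $S':=S-\Gamma+s+28\ge0$. It follows that
$$\sum_J\|\zeta_J(F')\|^2\le2^{k+1}S'+2(s+28)b.\tag{16}$$

Form $\tilde H$ from $H$ by replacing $Z_J^k$ with $\zeta_J$ in every term (12). The difference $\tilde H(i)-H(i)$ does not depend on $i$ and has mean zero given $W$. Also $|\tilde H|\le2b(n+1)\le\lambda$. Hence $\mathbb EH(F)=\mathbb E\tilde H(F)$, and (11) holds for $\tilde H$. Orthogonality within each level, (16), and Minkowski's inequality give
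$$\|\tilde H(F')\|^2\le CbS'+C(n+1)^2(s+1)b.$$
Since $\mathbb EZ_B^n(F)=\Gamma$, for large $C_1$ we obtain
$$\mathbb E\sum_{t\in B}\phi_t(F,X_t)\le S+C(n+1)(s+1)+\lambda I(F;X_B\mid W).$$

Summing over blocks as in Theorem 1 bounds the expected cumulative redundancy by
$$C\big(\lambda K+(n+1)(s+1)T/b\big)+k_0+b.$$
Because $s+1\le\tilde A$, we have $b^2\le T/K$. Both $n+1$ and $\ln(2\tilde Ab)$ are therefore $O(\ln(2+\tilde AT/K))$. Substituting $b$ and applying Lemma 3 proves the theorem. ∎

## VII. Conclusion

For fixed source and channel alphabets and memoryless reference decoders, zero-delay coding attains the rate $\sqrt{\ln N/T}$ of prediction with expert advice for every class size. For exponentially large classes, sufficiently large alphabets, and long sequences, the decoder's lack of access to the source changes the exponent from $1/2$ to $1/3$.

Three questions remain open. The best alphabet factor in Theorem 1 lies between the orders $|\mathcal X|^{1/4}$ and $|\mathcal X|^{1/2}$. Theorem 3 does not cover decoders with memory paired with encoders of unbounded memory. Finally, it would be useful to replace the minimax argument by an efficient algorithm for structured classes.

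## Appendix

### A. Proof of Lemma 1

For a distribution $\pi$ of $W$, let $\psi(\pi)=H(\pi)-\lambda H(\pi P_{F|W})$. If $\Xi$ is generated from $W$, then
$$\lambda I(F;\Xi)-I(W;\Xi)=\mathbb E\,\psi(P_{W|\Xi})-\psi(P_W).$$
Channels from $W$ correspond to representations of $P_W$ as a finite mixture. The function $\psi$ is continuous on a compact simplex, so by Carathéodory's theorem some finite representation maximizes the right-hand side.

The maximum is nonnegative, since a constant $\Xi$ gives zero. This proves the first assertion. If stability failed for some value of the maximizing $\Xi$, splitting that mixture component would increase the maximum. ∎

### B. Proof of Lemma 2

Let $\varphi(W)$ have mean zero, and let $\Xi'$ be a sign with conditional mean $\epsilon\varphi(W)$. As $\epsilon\to0$,
$$I(W;\Xi')=\tfrac{\epsilon^2}2\|\varphi\|^2+O(\epsilon^4),\qquad I(F;\Xi')=\tfrac{\epsilon^2}2\big\|\mathbb E[\varphi\mid F]\big\|^2+O(\epsilon^4).$$
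Stability gives $\|\mathbb E[\varphi\mid F]\|\le\lambda^{-1/2}\|\varphi\|$. By conditioning on $W$, it follows that
$$|\operatorname{Cov}(\psi(F),\varphi(\Omega))|\le\lambda^{-1/2}\|\psi(F)\|\,\|\varphi(\Omega)\|$$
for all functions $\psi$ and $\varphi$.

Take a singular value decomposition $h(i,\omega)=\sum_{j\le r}\theta_j\psi_j(i)\varphi_j(\omega)$ in $L^2(P_F)\otimes L^2(P_\Omega)$. The difference of expectations in the lemma equals $\sum_j\theta_j\operatorname{Cov}(\psi_j(F),\varphi_j(\Omega))$. Its absolute value is at most
$$\lambda^{-1/2}\sum_j\theta_j\le\sqrt{r/\lambda}\,\Big(\sum_j\theta_j^2\Big)^{1/2}=\sqrt{r/\lambda}\,\|h(F^\circ,\Omega)\|.\qquad∎$$

### C. Proof of Lemma 3

There are finitely many source sequences and finitely many deterministic admissible codes. By the minimax theorem, some distribution over these codes has expected cumulative redundancy at most $\Delta$ on every sequence.

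Draw $m_0$ codes independently from this distribution. On a fixed sequence, Hoeffding's inequality shows that their average distortion exceeds its mean by more than 1 with probability at most $e^{-2m_0/T^2}$. A union bound over the $|\mathcal X|^{T+\delta}$ sequences leaves positive probability that this never happens. Fix such a list. The encoder selects a member uniformly at random and transmits its position in the first $k_0$ channel symbols. ∎

### D. Proof of Lemma 5

Given $(\Theta,y^{t-1})$, the letter $u_t$ is uniform. The law of $\hat u_t$ is therefore within total variation distance $\epsilon$ of uniform, where $\epsilon$ is the conditional error probability. Its divergence from uniform is at most its chi-square distance, which is at most $2M\epsilon$. Since $\hat u_t$ is a function of $y^t$,
$$I(\Theta;y_t\mid y^{t-1})\le\ln M-H(\hat u_t\mid\Theta,y^{t-1})\le2M\,\mathbb P(\hat u_t\ne u_t).$$
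Summing over $t$ proves the first assertion.

Given $y^{t-1}$, consider the $M$ outputs available to the decoder. If their first coordinates are distinct, let $a^*(u)$ be the action paired with $u$. Otherwise set $a^*(u)=e_1$, and note that the conditional error probability is then at least $1/M$. In both cases, the actual action differs from $a^*(u_t)$ with probability at most $M$ times the error probability.

Put $\alpha_t=M^{-1}\sum_ua^*(u)$. The independence assumptions give $\mathbb E\langle a^*(u_t),z_t\rangle=\beta\,\mathbb E\langle\alpha_t,v_t\rangle$. A change of action changes the inner product by at most 2. The expected cumulative distortion is therefore at least
$$\frac{\mathcal E}2+\frac1{8M}\left(T-\beta\sum_t\mathbb E\langle\alpha_t,v_t\rangle-2M\mathcal E\right).\qquad∎$$

### E. Proof of Lemma 6

Condition on $Y^-$. Let $P$ be the conditional law of $Q$, and let $D$ be its divergence from uniform, in bits. The average of $D$ is $I(Q;Y^-)/\ln2$. List the $mw$ strings $Q_{i,r}$ in a fixed order, and define
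$$\iota_{i,r}=\log_2\big(2^nP(Q_{i,r}\mid\text{earlier strings})\big)\le n.$$
The expectations of these variables sum to $D$. Each has a negative part of expectation at most 1, because $x\log_2(1/x)\le1$. Hence $\mathbb E\sum_{i,r}(\iota_{i,r})_+\le D+mw$.

For given shifts, call $Q$ *good* if
$$\sum_i(\iota_{i,r+\pi_i})_+\le mn/2\quad\text{for every }r.$$
Fix $Q$ with $\sum_{i,r}(\iota_{i,r})_+\le mwn/4$. Over the shifts, each displayed sum has independent terms in $[0,n]$ and mean at most $mn/4$. Markov's and Hoeffding's inequalities give
$$\mathbb P(Q\text{ is not good})\le\frac{4(D+mw)}{mwn}+we^{-m/8}.$$
The expected contribution of this event to $\sum_j\langle\bar\alpha_j,o_j\rangle$ is thus at most
$$\frac Dw+p\left(\frac4n+we^{-m/8}\right)\le\frac Dw+\frac p4.\tag{17}$$

Now fix the shifts, and prescribe the contents of a set $\mathcal S$ of merged rows. The probability that $Q$ is good and has these contents is at most $2^{-2p|\mathcal S|}$. To see this, factor $P(Q)$ by the chain rule. For good $Q$, the factors belonging to the prescribed rows have product at most $2^{-|\mathcal S|mn/2}=2^{-2p|\mathcal S|}$. The product of the remaining factors sums to at most 1 over the remaining strings.

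For a fixed seed, let $\nu(o)$ be the probability that $Q$ is good and its outputs are $o=(o_1,\dots,o_p)$. Put $\chi=2^{pw}\sum_o\nu(o)^2$. Two arrays whose merged rows agree exactly on $\mathcal S$ have equal outputs with probability $2^{-p(w-|\mathcal S|)}$ over the maps $h_r$. Therefore
$$\mathbb E\chi\le\sum_{\mathcal S}2^{p|\mathcal S|}2^{-2p|\mathcal S|}=(1+2^{-p})^w\le2,$$
since $p\ge256w$.

For any fixed vectors $\bar\alpha_j$ in the $\ell_1$ unit ball, the Cauchy–Schwarz inequality and $\cosh x\le e^{x^2/2}$ give
$$\sum_o\nu(o)\exp\Big(\frac18\sum_j\langle\bar\alpha_j,o_j\rangle\Big)\le\sqrt\chi\,e^{p/64}.$$
Apply (3) to $Q$ and $Y^+$, conditionally on $(Y^-,\Sigma)$, and then average. This yields
$$\begin{aligned}\mathbb E\Big[\mathbb I\{Q\text{ is good}\}\sum_j\langle\bar\alpha_j,o_j\rangle\Big]&\le8I(Q;Y^+\mid Y^-,\Sigma)+8\,\mathbb E\ln\big(1+\sqrt\chi\,e^{p/64}\big)\\&\le8I(Q;Y^+\mid Y^-,\Sigma)+\frac p8+8.\end{aligned}$$
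Adding the average of (17), and using $8\le p/8$ and $1/\ln2\le2$, proves the lemma. ∎

### F. Proof of Lemma 7

For $v\in\{\pm1\}^w$, define the weight $\omega_v(z)=\prod_r(1+2\beta v(r)z(r))\ge0$. For uniform $z\in\{\pm1\}^w$,
$$\mathbb E\,\omega_v(z)=1,\qquad\mathbb E[\omega_v(z)z]=2\beta v,\qquad\mathbb E\,\omega_v(z)^2\le e^{4\beta^2w}.$$

Draw a batch of $\lceil32w\beta^{-2}e^{4\beta^2w}\rceil$ independent uniform points. By Chebyshev's inequality, with probability at least $3/4$ the empirical means of $\omega_v(z)$ and of all coordinates of $\omega_v(z)z$ are within $\beta/2$ of their expectations. The normalized weighted average $\bar z$ then satisfies $v(r)\bar z(r)\ge\beta$ for every $r$.

With $w$ independent batches, all batches fail for a given $v$ with probability at most $4^{-w}$. A union bound shows that some choice of batches works for all $2^w$ vectors $v$. Let $\mathcal Z$ be their union. In every direction $\theta$, the support function of its convex hull is at least $\beta\|\theta\|_1$. The hull therefore contains $[-\beta,\beta]^w$. ∎

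## References

[1] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[2] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, pp. 2533–2538, 2001.

[3] T. Weissman and N. Merhav, "On limited-delay lossy coding and filtering of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, pp. 721–733, 2002.

[4] A. György, T. Linder, and G. Lugosi, "Efficient adaptive algorithms and minimax bounds for zero-delay lossy source coding," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2337–2347, 2004.

[5] S. Matloub and T. Weissman, "Universal zero-delay joint source-channel coding," *IEEE Trans. Inf. Theory*, vol. 52, no. 12, pp. 5240–5250, 2006.

[6] A. Reani and N. Merhav, "Efficient on-line schemes for encoding individual sequences with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, pp. 6860–6876, 2011.

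[7] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[8] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010, pp. 132–143.

[9] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, and K. Talwar, "A few experts suffice: Near-optimal (private) online learning with limited subscriptions," arXiv:2612.28113, 2026.

[10] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, pp. 2152–2162, 2005.

[11] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[12] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *Proc. COLT*, 2015.

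[13] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, no. 2, pp. 67–71, 1991.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[15] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[16] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, vol. 52, no. 1, pp. 43–52, 1996.

[17] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. STOC*, 1989, pp. 12–24.

[18] G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski, "Hardness of online directed Steiner network," arXiv:2609.22605, 2026.

[19] T. Lu, "Tight lower bounds for online vertex cover under vertex arrivals," arXiv:2608.09210, 2026.

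[20] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 438–449, 2010.

[21] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, pp. 6967–6978, 2018.
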